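# Periodicity Is the Only Obstacle: Non-asymptotic Convergence of Model-free Multi-step Q-learning with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward Q-learning with $J$-step targets whose intermediate actions or options are greedy for the current Q-table. Saha, Deb, Jonsson and Basu (2026) observed that this target is a biased estimator of the $J$-step Bellman operator, which breaks three earlier finite-time analyses. They replaced it with an estimator that plans in a learned transition model.

We determine exactly when the original model-free algorithm converges. *On any weakly communicating dynamics, it converges for all rewards if and only if $J$ is coprime to the period of every recurrent class of every deterministic policy. In that case its mean-square error is $O(1/\text{iterations})$.*

Span contraction is neither necessary nor sufficient. On a two-state problem with contraction factor zero, the algorithm can keep the worst policy forever. Drawing the horizon from $\{J-1,J\}$ removes the obstacle on every weakly communicating problem. The convergence results cover primitive actions, intra-option learning and, up to logarithms, inter-option learning.

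## 1 INTRODUCTION

In average-reward Reinforcement Learning (RL), an agent maximises its long-run reward per step. Options (Sutton et al., 1999; Wan et al., 2021) let it act over several time scales, and multi-step targets let it learn over several time scales. The simplest multi-step target follows the greedy policy of the current table $Q_k$ for $J$ steps, adds up the rewards, and bootstraps from $Q_k$ at the end.

Zhang et al. (2021), Chen et al. (2025) and Naskar et al. (2026) analysed this algorithm by treating its target as an unbiased sample of a span contraction. Saha et al. (2026) found the gap in that argument. A sample of the $J$-fold Bellman operator $H^J$ must choose greedily from $H^mQ_k$ when $m$ steps remain, and these tables are unavailable. Their repair estimates the transition kernel and computes the missing tables from it.

This leaves open whether the original algorithm is correct. Its bias need not be small, and its mean update is generally discontinuous where two options tie. In fact, the algorithm can fail.

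**Example 1 (Stay or leave).** In state 1 the agent can *stay*, with reward 1, or *leave* for state 2, with reward 0. In state 2 it can only *return* to state 1, with reward 0. This problem is unichain and communicating.

Value iteration maps $(v_1,v_2)$ to $(u,v_1)$, where $u=\max\{1+v_1,v_2\}$, and then to $(1+u,u)$. So $H^J$ is a span contraction with factor $0$ for every $J\ge3$.

Now take $J$ even and
$$Q(\text{leave})>\max\{Q(\text{stay}),\,1+Q(\text{return})\}.$$
The greedy $J$-step targets of stay, leave and return are $1+Q(\text{return})$, $Q(\text{leave})$ and $Q(\text{return})$. The inequality therefore persists for all stepsizes in $(0,1]$. The greedy policy earns $0$ forever, although the optimal reward rate is $1$.

**Our Contributions.** We answer the following question.

> *When does multi-step Q-learning converge without a model of the transitions, and how fast?*

1. **An exact criterion.** On weakly communicating dynamics, convergence can fail only through a common factor between the horizon and the period of a policy. Every such factor does cause failure for some reward (Theorem 5.1).
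2. **An $O(1/k)$ rate.** Without such a factor, the last iterate has mean-square error $O(1/k)$, under any tie-breaking rule. We need no contraction, unichain structure or self-loops, and the solution need not be unique.
3. **Model-free option learning.** Greedy rollouts suffice for intra-option learning, inter-option learning and reward machines (Theorems 5.1 and 5.2, Section 6).
4. **An explicit leading term.** Suppose also that $H^J$ contracts and the optimal choices are unique. Then the stepsize of Saha et al. gives a leading term that is only logarithmic in the number of state-option pairs (Theorem 5.3).

**Table 1.** Mean-square guarantees for synchronous updates.

| | Horizon | Dynamics | Memory | Rate |
|---|---|---|---|---|
| Kar et al. (2026) | $1$ | weakly communicating | Q-table | $O(1/k)$ |
| Saha et al. (2026) | $J$ such that $H^J$ contracts | unichain, self-loops | transition model | $\widetilde O(1/k)$ |
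| Theorem 5.1 (primitive, intra-option) | any non-resonant | weakly communicating | Q-table | $O(1/k)$ |
| Theorem 5.2 (inter-option) | any non-resonant | weakly communicating | three tables | $O(\log^2k/k)$ |

Appendix A discusses related work.

## 2 A PRIMER ON AVERAGE-REWARD OPTION Q-LEARNING

**A common model.** Let $\mathcal X$ be a set of $n$ *coordinates* and $\mathcal Y$ a finite set of *decision nodes*. Each node $y$ has a nonempty menu $A(y)\subseteq\mathcal X$. Menus with more than one element are pairwise disjoint. Coordinate $x$ yields a reward in $[0,1]$ with mean $r(x)$ and leads to a node $y\sim p(\cdot\mid x)$. Define
$$V_Q(y)=\max_{a\in A(y)}Q(a),\qquad (pV)(x)=\sum_y p(y\mid x)V(y),\qquad HQ=r+pV_Q .$$
A policy $\pi$ selects $\pi(y)\in A(y)$ at every node. It induces a chain on $\mathcal X$ with kernel
$$P_\pi(x,x')=\sum_y p(y\mid x)\mathbb 1\{\pi(y)=x'\},$$
and we write $H_\pi Q=r+P_\pi Q$.

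For primitive actions, the coordinates are state-action pairs and the nodes are states. For options, the coordinates are state-option pairs and there are two kinds of node. A state $s$ has as its menu the options available at $s$. A *continuation node* $[x]$ has the menu $\{x\}$.

**I. Inter-option learning.** Let $\hat r$, $\hat\ell\ge1$ and $\hat p$ be the mean reward, mean duration and terminal-state law of an option. Put $\lambda=1/\hat\ell$ and $\rho=\hat r/\hat\ell$. The normalised operator (Schweitzer, 1971; Saha et al., 2026) has $r=\rho$. From $x$ it moves to $[x]$ with probability $1-\lambda(x)$, and to $s'$ with probability $\lambda(x)\hat p(s'\mid x)$.

**II. Intra-option learning.** From $(s,o)$, one primitive step of $o$ gives the reward and a next state $s'$. The next node is $s'$ if the option terminates, and $[(s',o)]$ otherwise.

**Assumption 1.** Every solution of $Q=pV_Q$ is constant.

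This holds if every $P_\pi$ is unichain. It also holds if all options terminate almost surely and the option-level problem is *weakly communicating*, meaning that it has a closed communicating set of states that every policy enters (Lemma B.1).

Under Assumption 1, the optimality equation $HQ-Q=g^*\mathbf 1$ has a nonempty solution set $\mathcal Q^*$, where $g^*$ is the optimal reward rate. Its solutions may differ by more than a constant.

**Goal.** Write $\|\cdot\|$ for the sup norm and $\mathrm{sp}(v)=(\max v-\min v)/2$. We bound the mean square of
$$d(Q)=\min_{Q^*\in\mathcal Q^*}\mathrm{sp}(Q-Q^*)=\min_{Q^*\in\mathcal Q^*}\|Q-Q^*\|.$$
For stepsizes $\alpha_k$, we write $t_k=\sum_{i<k}\alpha_i$.

## 3 RESONANCE OF THE GREEDY ROLLOUT OPERATOR

We allow a random horizon $N$ with law $w$ on $\{1,\dots,J\}$, where $w_J>0$. Let $\bar N=\mathbb EN$, and let $q$ be the greatest common divisor of the support of $w$. A fixed horizon has $q=J$.

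**Definition 1.** The dynamics and the horizon are *resonant* if some $P_\pi$ has a recurrent class whose period is not coprime to $q$.

Resonance does not depend on the rewards. It is absent in each of the following cases.

- We have $q=1$. This includes $N=1$ and $N$ uniform on $\{J-1,J\}$.
- The horizon is a fixed prime $J>n$, since periods are at most $n$.
- Every coordinate has a self-loop under every policy. This follows from either of the two structural assumptions of Saha et al. (2026). For inter-option learning, it holds whenever all mean durations exceed one.
- The overlap condition of Puterman (1994, Theorem 8.5.2) holds. Chains started in different cyclic classes never overlap, so this condition forces all periods to be one.

The mean of a greedy rollout is $\sum_jw_jH_\pi^jQ$, where $\pi$ is greedy for $Q$. This map is generally discontinuous, so it is not a contraction. Its damped iterates nevertheless converge geometrically.

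**Theorem 3.1 (Noise-free convergence).** Suppose Assumption 1 holds and there is no resonance. There are $C,\mu>0$ such that the iteration
$$Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\sum_jw_jH_{\pi_k}^jQ_k$$
satisfies $d(Q_k)\le Ce^{-\mu t_k}d(Q_0)$ for all $Q_0$, all $\alpha_k\in(0,1/2]$ and all policies $\pi_k$ greedy for $Q_k$.

Appendix C proves a version that tolerates arbitrary perturbations.

## 4 ALGORITHM DESIGN: GREEDY MULTI-STEP Q-LEARNING

**Algorithm 1.** At iteration $k$, choose any policy $\pi_k$ that is greedy for $Q_k$. For every $x\in\mathcal X$, do the following with fresh samples.

1. Draw $N\sim w$ and set $X_0=x$.
2. For $i<N$, sample a reward $R_i$ and a node $Y_{i+1}$ from $X_i$. Set $X_{i+1}=\pi_k(Y_{i+1})$.
3. Update
$$Q_{k+1}(x)=(1-\alpha_k)Q_k(x)+\alpha_k\Big(\sum_{i<N}R_i+Q_k(X_N)\Big).$$

The stepsizes are deterministic. Recentring $Q_k$ by a constant affects none of our results.

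### 4.1 Inter-option Q-learning

Here $\rho$ and $\lambda$ are unknown, and we use the running estimates of Saha et al. At each iteration $i$, execute the option once from each $x$, and record its reward $\widetilde R_i(x)$ and duration $L_i(x)$. Set
$$\widehat\rho_k(x)=\frac{\sum_{i<k}\widetilde R_i(x)}{1+\sum_{i<k}L_i(x)},\qquad \widehat\lambda_k(x)=\frac{1+k}{1+\sum_{i<k}L_i(x)}.$$
In step 2, take $R_i=\widehat\rho_k(X_i)$. With probability $\widehat\lambda_k(X_i)$, the next node is the terminal state of a fresh option execution. Otherwise it is $[X_i]$.

### 4.2 Intra-option Q-learning

Step 2 consists of one primitive transition and one termination coin. So Algorithm 1 applies exactly as written. With one-step options and $N=J$, it is the algorithm studied by Zhang et al. (2021).

## 5 CONVERGENCE ANALYSIS

**Theorem 5.1 (Dichotomy).** Fix dynamics satisfying Assumption 1 and a horizon law $w$, and run Algorithm 1.

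**(a)** Suppose there is no resonance. For every reward there are $\mu\in(0,1/2]$ and $C<\infty$ with the following property. If the stepsizes are positive and nonincreasing, with
$$\alpha_0\le\mu,\qquad \alpha_{k+1}^{-1}-\alpha_k^{-1}\le\mu,\tag{1}$$
then for every $Q_0$ and every $k$,
$$\mathbb E\,d(Q_k)^2\le C\big(e^{-\mu t_k}d(Q_0)^2+\alpha_k\big).$$
In particular, $\alpha_k=a/(k+h)$ with $a\ge1/\mu$ and $h\ge a/\mu$ gives
$$\mathbb E\,d(Q_k)^2\le C\,\frac{h\,d(Q_0)^2+a}{k+h}.$$

**(b)** Suppose there is resonance. Then there are a reward $r:\mathcal X\to[0,1]$, a table $Q_0$ and a constant $C$ such that, for all stepsizes in $(0,1]$,
$$\mathbb P\big(d(Q_k)\ge1/32\text{ for all }k\big)\ge1-C\sum_k\alpha_k^2 .$$

The order $1/k$ cannot be improved, since the problem includes estimating a mean from $O(k)$ samples.

**Theorem 5.2 (Inter-option Q-learning).** Suppose the normalised model satisfies Assumption 1, there is no resonance, and the durations have finite second moments. With $\alpha_k=a/(k+h)$ as in Theorem 5.1(a), the algorithm of Section 4.1 satisfies
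$$\mathbb E\,d(Q_k)^2=O(\log^2k/k).$$

**Theorem 5.3 (The bias disappears).** Suppose Assumption 1 holds and there is no resonance. Run Algorithm 1 with $\alpha_k=a/(k+h)$, for any $a>0$ and $h\ge2a$.

**(a)** For every $\varepsilon>0$, the probability $\mathbb P(d(Q_k)>\varepsilon)$ decays faster than any power of $k$. Almost surely, $d(Q_k)\to0$ and $\pi_k$ has reward rate $g^*$ for all large $k$.

**(b)** Suppose also that $N=J$, that $H^J$ is a span contraction with factor $\gamma<1$, and that a solution $Q^*$ has a unique maximiser in every menu. For $a=4/(1-\gamma)$ and a universal constant $C_0$,
$$\mathbb E\,\mathrm{sp}(Q_k-Q^*)^2\le C_0\,\frac{(J+\mathrm{sp}(Q^*))^2\log(2n)}{(1-\gamma)^2(k+h)}+O(k^{-8}).$$

**Proof sketch.** Let $b(Q)=HQ-Q-g^*\mathbf 1$ and $m(Q)=-\min b(Q)$.

1. **The deficit $m$ does not grow.** Up to noise, the residual $b$ is averaged by a stochastic matrix. A change of greedy policy only adds a nonnegative *switching gain*.
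2. **A small deficit gives progress.** When $m$ is much smaller than $d$, the iterates are trapped between one-step value iteration and a solution. Hence $d$ shrinks.
3. **A persistent deficit creates idle nodes.** If $m$ barely falls, the coordinates with nearly minimal residual are closed under most of the rollout kernels used. Without resonance, they contain a whole recurrent class. Values there move at the slowest possible speed.
4. **Some node stays idle.** The difficulty is that this class may change with the policy. At each node, we remember the last choice made while it was not idle. Since switching gains are small, that choice cannot keep gaining on the greedy one. This forces some node to have been idle throughout.
5. **No node can stay idle.** Comparison with value iteration makes every value move faster than the slowest speed. So $m$ must fall by a fixed fraction.

**Comparison with the model-based estimator.** The intra-option bound of Saha et al. has a leading term proportional to $|\mathcal S|J^4$, where $\mathcal S$ is the state space. It comes from estimating the kernel, and it is absent from Theorem 5.3(b). Their bound is explicit at every $k$ and allows ties, whereas our remainder depends on the instance.

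**Guideline to select $J$.** If all policies are aperiodic, every $J$ is safe. If the periods are unknown, draw the horizon from $\{J-1,J\}$.

**Choices of stepsizes.** The choice $\alpha_k=\log(k+3)/(k+3)$ satisfies (1) from some iteration on, whatever $\mu$ is. It gives the rate $O(\log k/k)$ with no tuning.

## 6 RL WITH HIERARCHICAL REWARD MACHINES

A reward machine makes the reward Markovian on the product of the environment and the machine (Toro Icarte et al., 2022). Its transitions define options that end when the machine changes state. Cyclic tasks such as patrolling can be periodic, and these options terminate deterministically, so self-loop assumptions may fail.

Suppose the options terminate almost surely and the option-level product problem is weakly communicating. The product is finite, so the durations have geometric tails. With $N$ uniform on $\{J-1,J\}$, Theorems 5.1 and 5.2 apply for every $J\ge2$.

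The greedy policy loses at most $2d(Q_k)$ in reward rate against the best policy over these options. To see this, average the bound $b(Q_k)\ge-2d(Q_k)$ under any stationary law of $P_{\pi_k}$.

## 7 DISCUSSIONS

The bias of greedy rollouts does not call for a transition model. It can prevent convergence only through periodicity, which one extra coin flip removes.

Two limitations remain. The constants in our general proof are effective but exponentially large, and we do not know whether they can be made polynomial in the span of the optimal values. We also treat only synchronous updates and do not cover general multichain problems.

---

# APPENDIX

**Overview.** Appendix A reviews related work. Appendix B proves an error bound for the Bellman residual. Appendix C contains the main pathwise argument. Appendix D derives the convergence theorems from it, and Appendix E treats resonance.

## A ADDITIONAL RELATED WORK

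**One-step learning.** Wan et al. (2024) prove asymptotic convergence on weakly communicating problems, including options. Kar et al. (2026) prove the $O(1/k)$ rate for one-step learning through a linear error bound. Zurek and Chen (2026) use a related sharpness property. Lemma B.2 is a bound of this known kind, and the case $N=1$ of Theorem 5.1(a) is essentially the result of Kar et al.

**Greedy rollouts.** Algorithm 1 is a form of optimistic policy iteration. Tsitsiklis (2002) proves asymptotic convergence of such methods under discounting, using a one-sided residual inequality. Oliviers and Vinnicombe (2026) relax uniform updating for Monte Carlo targets.

Van der Wal (1981) proves convergence of the deterministic average-reward method when every state has a self-loop under every action. We take two ideas from that work: the smallest residual is monotone, and a persistent deficit makes some value grow too slowly. It is also classical that periodicity can obstruct the deterministic method.

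The main new step here is Lemma C.4. It replaces self-loops by the exact arithmetic condition, and it gives an inequality that is linear in the noise.

## B AN ERROR BOUND FOR OPTION BELLMAN OPERATORS

The maps $H$ and $H_\pi$ are monotone and commute with adding constants. Hence they are nonexpansive.

**Lemma B.1.** Assumption 1 holds in both cases listed after it.

*Proof.* Let $Q=pV_Q$. Then $Q=P_\pi Q$ for a greedy $\pi$, which settles the unichain case.

In the second case, $Q(s,o)=\sum_{s'}\hat p(s'\mid s,o)V_Q(s')$. For the inter-option model, this follows by rearranging. For the intra-option model, iterate the equation until termination.

The states minimising $V_Q$ are therefore closed under all options, so they contain the communicating set. The states maximising $V_Q$ are closed under a greedy policy, so they meet that set. Thus $V_Q$ is constant on states, and $Q$ is constant. ∎

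**Lemma B.2.** Under Assumption 1, $\mathcal Q^*$ is nonempty and has bounded span. There is $\kappa\ge1$ such that, for all $Q$,
$$0\le m(Q)\le\|b(Q)\|\le2d(Q),\qquad d(Q)\le\kappa\|b(Q)\|.$$

*Proof.* The vector $pV_Q-Q$ is nonpositive where $Q$ is largest and nonnegative where $Q$ is smallest. If it is constant, it is therefore zero, and then $Q$ is constant. Homogeneity and compactness give $\mathrm{sp}(Q)\le\kappa_0\,\mathrm{sp}(pV_Q-Q)$ for some $\kappa_0$. Hence
$$\mathrm{sp}(Q)\le\kappa_0\big(\mathrm{sp}(HQ-Q)+1\big).\tag{2}$$

For $\zeta\in(0,1)$, let $Q_\zeta$ be the fixed point of $\zeta H$. Then $HQ_\zeta-Q_\zeta=(\zeta^{-1}-1)Q_\zeta$ has entries in $[0,1]$. By (2), $\mathrm{sp}(Q_\zeta)$ is bounded. A limit point modulo constants, as $\zeta\uparrow1$, solves the optimality equation. Inequality (2) also bounds the span of every solution.

We have $b(Q)\le0$ at a coordinate maximising $Q-Q^*$, so $m(Q)\ge0$. Nonexpansiveness gives $\|b(Q)\|\le2d(Q)$.

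For the last bound, consider the polyhedron of tables for which a given $\pi$ is greedy. The map $b$ is affine on it.

- If the polyhedron meets $\mathcal Q^*$, apply Hoffman's bound (Hoffman, 1952). It says that the distance to the solution set of a feasible linear system is at most a constant times the largest violation.
- Otherwise $\|b\|$ has a positive minimum on the polyhedron, because that minimum is the value of a linear program. The claim then follows from (2) and $d(Q)\le\mathrm{sp}(Q)+\kappa_0$.

There are finitely many policies. ∎

## C PATHWISE ANALYSIS OF GREEDY ROLLOUTS

Throughout this appendix, Assumption 1 holds, there is no resonance, and $\alpha_k\le1/2$. Constants in $O(\cdot)$ depend only on the model and $w$. Vector inequalities are coordinatewise, and a scalar added to a vector stands for a multiple of $\mathbf 1$.

### C.1 Setup

Replace $r$ by $r-g^*$ and $Q_k$ by $Q_k-\bar Ng^*t_k$. This changes neither greedy policies, residuals nor distances. We may thus assume $g^*=0$. Define
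$$W_\pi=\sum_jw_jP_\pi^j,\qquad S_\pi=\sum_{i=0}^{J-1}\mathbb P(N>i)P_\pi^i .$$
The matrix $S_\pi-I$ is nonnegative with row sums $\bar N-1$, and $(P_\pi-I)S_\pi=W_\pi-I$.

A subscript $k$ denotes evaluation at $Q_k$ or $\pi_k$. For greedy $\pi$, we have $H_\pi^jQ-Q=\sum_{i<j}P_\pi^ib(Q)$. So all our algorithms have the form
$$Q_{k+1}=Q_k+\alpha_k(S_kb_k+\xi_k).\tag{3}$$
In this appendix, the perturbations $\xi_k$ are arbitrary.

**Blocks.** Set
$$T_0=200\kappa^2,\quad L=4J(T_0+1),\quad \Lambda=5L+2,\quad T=n(\Lambda+1),\quad \Phi_k=\max\{d_k,Lm_k\}.$$
A *stretch* is a run of consecutive iterations that ends as soon as its stepsizes sum to at least $\Lambda$. A *block* consists of $n$ consecutive stretches. We index a block by $0=k_0<\dots<k_n=K$, so that $t_K\le T$. The *mass* of a set of iterations is the sum of its stepsizes.

**Remembered choices.** Fix a stretch and a set $Z\subseteq\mathcal X$. Let $Z^\pi$ be the largest subset of $Z$ that is closed under $P_\pi$. Call a node $y$ *idle at $k$* if $\pi_k(y)\in Z^{\pi_k}$, and *active at $k$* otherwise.

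Let $\sigma_k(y)=\pi_l(y)$, where $l\le k$ is the last iteration of the stretch at which $y$ was active. If there is no such $l$, let $\sigma_k(y)=\pi_k(y)$.

**Noise level.** Let $\nu$ be the largest value of
$$\Big|\sum_{k=i}^{l-1}\alpha_k\xi_k(a_k)\Big|$$
over subintervals of the block and over the following sequences $(a_k)$:

- constant sequences;
- $a_k=\pi_k(y)$, for a node $y$;
- $a_k=\sigma_k(y)$, for a node $y$, a set $Z$ and a stretch containing the subinterval.

There are $O(1)$ such sequences. In each, $a_k$ is determined by $\pi_0,\dots,\pi_k$.

**Proposition C.1.** There is $\theta<1$, depending only on the model and $w$, such that every block satisfies
$$\Phi_K\le\theta\Phi_0+O(\nu),\qquad \max_{k\le K}d_k\le\tfrac54\Phi_0+O(\nu).$$

### C.2 The smallest residual

Define the switching gain
$$e_k(y)=V_{k+1}(y)-Q_{k+1}(\pi_k(y))\ge0 .$$

**Lemma C.2.** There are vectors $z_k\ge0$ with $z_k=b_k+m_0+O(\nu)$ and
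$$z_{k+1}\ge(1-\alpha_k)z_k+\alpha_kW_kz_k+pe_k .\tag{4}$$
In particular, $m_k\le m_0+O(\nu)$.

*Proof.* Since $HQ_{k+1}=H_{\pi_k}Q_{k+1}+pe_k$, equation (3) gives
$$b_{k+1}=b_k+\alpha_k(W_k-I)b_k+\alpha_k(P_k-I)\xi_k+pe_k .$$
Let $U_k=\sum_{i<k}\alpha_i(P_i-I)\xi_i$. Because $(P_i\xi_i)(x)=\sum_yp(y\mid x)\xi_i(\pi_i(y))$, we have $\|U_k\|\le2\nu$.

Put $z_k=b_k-U_k+m_0+4\nu t_k$. The left side of (4) minus its right side is $\alpha_k\big((W_k-I)U_k+4\nu\big)\ge0$. Since $z_0\ge0$, induction gives $z_k\ge0$. ∎

### C.3 Comparison with value iteration

We use the following theorem of Cominetti et al. (2014). Let $G$ be a nonexpansive self-map of a convex set of diameter $D$ in a normed space, and let $x_{k+1}=(1-\alpha_k)x_k+\alpha_kGx_k$. Then
$$\|Gx_k-x_k\|\le D\Big(\sum_{i<k}\alpha_i(1-\alpha_i)\Big)^{-1/2}.$$

**Lemma C.3.** For $0\le i\le k\le K$,
$$Q_k-Q_i+\bar Nm_0(t_k-t_i)\ge m_0(t_k-t_i)-2d_i-O(\nu).\tag{5}$$
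Moreover, $d_k\le\frac54\Phi_0+O(\nu)$ for all $k$, and $d_k\le\frac12\Phi_0+O(\nu)$ when $t_k\ge T_0$.

*Proof.* Start the noise-free one-step iteration at $F_i=Q_i$, so that $F_{l+1}=F_l+\alpha_lb(F_l)$. We first show that, for every $Q^*\in\mathcal Q^*$,
$$Q_k\ge F_k-(\bar N-1)m_0(t_k-t_i)-O(\nu),\tag{6}$$
$$\max(Q_k-Q^*)\le\max(Q_i-Q^*)+O(\nu).\tag{7}$$

Let $\widetilde Q_l=Q_l-\sum_{j=i}^{l-1}\alpha_j\xi_j$. Then $\|\widetilde Q_l-Q_l\|\le\nu$ and $\widetilde Q_{l+1}=\widetilde Q_l+\alpha_lS_lb_l$. By Lemma C.2,
$$S_lb_l\ge b_l-(\bar N-1)m_l\ge b(\widetilde Q_l)-(\bar N-1)m_0-O(\nu).$$
The map $Q\mapsto Q+\alpha_lb(Q)$ is monotone and commutes with constants, so (6) follows by induction.

Since $H_\pi Q\le HQ$, we also have $H_\pi^jQ\le Q^*+\max(Q-Q^*)$. Hence
$$S_lb_l\le\max(\widetilde Q_l-Q^*)-(\widetilde Q_l-Q^*)+2\nu,$$
which gives (7).

Take $Q^*$ nearest to $Q_i$. Nonexpansiveness gives $\|F_k-Q^*\|\le d_i$, so (6) implies (5). With $i=0$, (6) and (7) also give
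$$d_k\le d_0+Jt_km_0+O(\nu)\le\tfrac54\Phi_0+O(\nu)\qquad\text{when }t_k<T_0 .$$

Now let $t_k\ge T_0$, and choose $i$ with $t_k-t_i\in[T_0,T_0+1]$. Apply the cited theorem on the ball of radius $d_i$ around the solution nearest to $Q_i$. With Lemma B.2, it gives
$$d(F_k)\le\frac{2\kappa d_i}{\sqrt{T_0/2}}=\frac{d_i}5 .$$
Lemma C.2, applied to the noise-free one-step iteration, gives $m(F_l)\le m_i$. Therefore $Q_i\le F_k+(T_0+1)m_i$.

Use (6) and (7) with $Q^*$ now nearest to $F_k$. We obtain
$$d_k\le\tfrac15d_i+J(T_0+1)m_0+O(\nu)\le\tfrac15d_i+\tfrac14\Phi_0+O(\nu).$$
Induction on $k$ finishes the proof. The error terms form a geometric series. ∎

### C.4 The deficit must decrease

**Lemma C.4.** If $\Phi_0\le2Lm_0$, then $m_0=O(\min z_K+\nu)$.

*Proof.* Fix any $\delta>\min z_K+\nu$. Let $E=e^{2T}$, and let $\Theta\ge E$ be a constant chosen in Step 4. Until then, implied constants do not depend on $\Theta$.

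**Step 1: a stretch with a gap in the residuals.** Since $1-\alpha\ge e^{-2\alpha}$ for $\alpha\le1/2$, inequality (4) gives $z_k\le Ez_l$ whenever $k\le l$. So the sets
$$Z_j=\{x:z_{k_j}(x)\le\Theta^{n-j}\delta\},\qquad j=0,\dots,n,$$
satisfy $Z_0\supseteq\dots\supseteq Z_n\ne\emptyset$. Since $|\mathcal X|=n$, two consecutive sets agree, say $Z_j=Z_{j+1}=Z$.

We work on the stretch $\mathcal I=[k_j,k_{j+1})$ with this $Z$. Put $\eta=\Theta^{n-j-1}\delta$, so that $\eta>\nu$. For $k_j\le k\le k_{j+1}$,
$$z_k\le E\eta\ \text{ on }Z,\qquad z_k\ge\Theta\eta/E\ \text{ off }Z.\tag{8}$$

**Step 2: the set $Z$ is usually closed.** For $x\in Z$, sum (4) over $\mathcal I$:
$$\sum_{k\in\mathcal I}\big[\alpha_k(W_kz_k)(x)+(pe_k)(x)\big]\le z_{k_{j+1}}(x)+\sum_{k\in\mathcal I}\alpha_kz_k(x)=O(\eta).$$
All terms on the left are nonnegative.

Let $c>0$ be the smallest positive entry among $p$ and the finitely many matrices $W_\pi$ and $S_\pi$. Let $\mathcal D$ be the set of nodes $y$ with $p(y\mid x)>0$ for some $x\in Z$. Then
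$$\sum_{k\in\mathcal I}e_k(y)=O(\eta)\qquad(y\in\mathcal D).\tag{9}$$

Call an iteration $k\in\mathcal I$ *closed* if $Z$ is closed under $W_k$. At any other iteration, (8) gives $(W_kz_k)(x)\ge c\Theta\eta/E$ for some $x\in Z$. So the iterations that are not closed have mass $O(1/\Theta)$.

**Step 3: what happens at a closed iteration.** Let $k$ be closed and write $\pi=\pi_k$. Then $Z$ is closed under $P_\pi^i$ for every $i$ in the support of $w$. It is therefore closed under $P_\pi^i$ for every sufficiently large multiple $i$ of $q$.

Take $x\in Z$ and a recurrent class $R$ that is reachable from $x$. Let $\ell$ be its period. For any $x'\in R$, there are paths from $x$ to $x'$ of length $l_0+i\ell$ for some $l_0$ and all large $i$. Since $\gcd(\ell,q)=1$, infinitely many of these lengths are multiples of $q$. Thus $R\subseteq Z$, and
$$Z^{\pi_k}\neq\emptyset.\tag{10}$$
This is the only use of non-resonance.

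Next put $u_k=S_kz_k\ge0$. For every $k\in\mathcal I$, equation (3) and Lemma C.2 give
$$Q_{k+1}-Q_k=\alpha_k\big(u_k-\bar Nm_0+\xi_k+O(\nu)\big).\tag{11}$$
By (8), for every $k\in\mathcal I$,
$$u_k(x)=O(\eta)\qquad(x\in Z^{\pi_k}).\tag{12}$$

Suppose $k$ is closed, and the chain started at $x$ surely lies in $Z$ at times $0,\dots,J-1$. Since $Z$ is closed under $P_k^J$, the chain stays in $Z$ forever, so $x\in Z^{\pi_k}$. Consequently, if $k$ is closed and $x\notin Z^{\pi_k}$, row $x$ of $S_k$ has a positive entry outside $Z$. Hence
$$u_k(x)\ge c\Theta\eta/E\qquad(k\text{ closed},\ x\notin Z^{\pi_k}).\tag{13}$$

**Step 4: remembered choices are usually slow.** Fix $y\in\mathcal D$, and let
$$\Gamma_k=V_k(y)-Q_k(\sigma_k(y)).$$
We have $\Gamma_{k_j}=0$. The gap of the same choice after the update is
$$\Gamma_k'=V_{k+1}(y)-Q_{k+1}(\sigma_k(y))\ge0,$$
and it satisfies
$$\Gamma_k'=\Gamma_k+e_k(y)+(Q_{k+1}-Q_k)(\pi_k(y))-(Q_{k+1}-Q_k)(\sigma_k(y)).$$

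Within the stretch, $\sigma_{k+1}(y)$ is either $\sigma_k(y)$ or the greedy choice $\pi_{k+1}(y)$. In both cases $\Gamma_{k+1}\le\Gamma_k'$. Sum over $\mathcal I$, using (9), (11) and the definition of $\nu$:
$$\sum_{k\in\mathcal I}\alpha_k\big[u_k(\sigma_k(y))-u_k(\pi_k(y))\big]\le O(\eta).$$

If $y$ is active at $k$, then $\sigma_k(y)=\pi_k(y)$ and the summand is zero. If $y$ is idle, then $u_k(\pi_k(y))=O(\eta)$ by (12). Therefore
$$\sum_{k\in\mathcal I:\ y\text{ idle at }k}\alpha_k\,u_k(\sigma_k(y))=O(\eta).$$
By (13), the closed iterations at which $y$ is idle and $\sigma_k(y)\notin Z^{\pi_k}$ have mass $O(1/\Theta)$.

Call $k\in\mathcal I$ *regular* if it is closed and $\sigma_k(y)\in Z^{\pi_k}$ for every $y\in\mathcal D$ that is idle at $k$. The irregular iterations have mass $O(1/\Theta)$. Fix $\Theta$ so that this mass is less than $1/2$.

The iterations of $\mathcal I$ with $t_k-t_{k_j}\ge\Lambda-1$ have mass at least $1/2$. So one of them is regular. Fix such a $k$.

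**Step 5: some node has always been idle.** Let $\mathcal D'$ be the set of nodes in $\mathcal D$ that are idle at $k$. Every successor node of a coordinate in $Z^{\pi_k}$ belongs to $\mathcal D'$. In particular, $\mathcal D'$ is nonempty by (10).

Suppose some node of $\mathcal D'$ was active earlier in the stretch. Let $l<k$ be the last iteration at which this happened, and let $G\subseteq\mathcal D'$ be the set of nodes active at $l$. For $y\in G$, regularity gives
$$\pi_l(y)=\sigma_k(y)\in Z^{\pi_k}\subseteq Z .$$
Every successor $y'$ of $\pi_l(y)$ therefore lies in $\mathcal D'$. Either $y'\in G$, or $y'$ was idle at $l$, in which case $\pi_l(y')\in Z^{\pi_l}$.

It follows that $\pi_l(G)\cup Z^{\pi_l}$ is a subset of $Z$ closed under $P_l$. By maximality, $\pi_l(G)\subseteq Z^{\pi_l}$. This says that the nodes of $G$ were idle at $l$, a contradiction.

**Step 6: conclusion.** Take $y\in\mathcal D'$. It is idle throughout $[k_j,k]$. By (9), (11) and (12),
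$$V_k(y)-V_{k_j}(y)+\bar Nm_0(t_k-t_{k_j})=O(\eta).$$

On the other hand, Lemma C.3 and the hypothesis give $2d_{k_j}\le5Lm_0+O(\nu)$. Inequality (5) holds at every coordinate, so it also holds for the maximum over a menu. The same expression is therefore at least
$$(\Lambda-1-5L)m_0-O(\nu)=m_0-O(\nu).$$
Thus $m_0=O(\eta)=O(\Theta^n\delta)$. Let $\delta$ decrease to $\min z_K+\nu$. ∎

**Proof of Proposition C.1.** Lemma C.3 gives the second claim, and also $d_K\le\Phi_0/2+O(\nu)$.

If $\Phi_0>2Lm_0$, Lemma C.2 gives $Lm_K\le\Phi_0/2+O(\nu)$.

Otherwise, apply Lemma C.4 with $\min z_K=m_0-m_K+O(\nu)$. For some constant $C_1\ge2$, this yields
$$m_K\le(1-1/C_1)m_0+O(\nu).$$
Take $\theta=1-1/C_1$. ∎

**Proof of Theorem 3.1.** Apply Proposition C.1 to successive blocks with $\nu=0$, and use $\Phi_0\le2Ld_0$. ∎

## D ANALYSIS OF THE SYNCHRONOUS ALGORITHMS

Before the normalisation of Appendix C, every target lies in $[\min Q_k,\ \max Q_k+J]$. Let $\omega_k$ be the target minus its conditional mean. Then, surely,
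$$\mathrm{sp}(Q_{k+1})\le\mathrm{sp}(Q_k)+J\alpha_k/2,\qquad \|\omega_k\|\le J+2\,\mathrm{sp}(Q_k).\tag{14}$$
For Algorithm 1, equation (3) holds with $\xi_k=\omega_k$.

Partition the iterations into blocks, starting at the deterministic times $0=\tau_0<\tau_1<\cdots$. Let $\nu_j$ be the noise level of block $j$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### D.1 Proof of Theorem 5.1(a)

Each sequence $(a_k)$ in the definition of $\nu_j$ is predictable, so each sum is a martingale. By (14) and Lemma B.2, $\|\xi_k\|=O(1+\Phi_{\tau_j})$ throughout block $j$. The squared stepsizes of that block sum to at most $T\alpha_{\tau_j}$. Doob's inequality gives
$$\|\nu_j\|_2=O\big(\sqrt{\alpha_{\tau_j}}\,(1+\|\Phi_{\tau_j}\|_2)\big).$$

Put $\theta'=(1+\theta)/2$. If $\mu$ is small enough, then $\alpha_0\le\mu$ and Proposition C.1 give
$$\|\Phi_{\tau_{j+1}}\|_2\le\theta'\|\Phi_{\tau_j}\|_2+O(\sqrt{\alpha_{\tau_j}}).$$

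Condition (1) implies $t_k\to\infty$ and $\alpha_k/\alpha_{k+1}\le e^{\mu\alpha_k}$. Hence
$$\alpha_i\le e^{\mu(t_k-t_i)}\alpha_k\qquad(i\le k).\tag{15}$$
Decrease $\mu$ so that $\theta'e^{\mu T/2}<1$. Unrolling the recursion and summing a geometric series,
$$\|\Phi_{\tau_j}\|_2\le e^{-\mu t_{\tau_j}/2}\Phi_0+O(\sqrt{\alpha_{\tau_j}}).$$
For $k$ inside a block, use the second claim of Proposition C.1 together with (15). Finally, $\Phi_0\le2Ld_0$.

For the harmonic stepsizes, $e^{-\mu t_k}\le(h/(k+h))^{a\mu}\le h/(k+h)$. ∎

### D.2 Proof of Theorem 5.2

Constants may now also depend on $a$, $h$, $Q_0$ and the second moments. With $B_k=1+\sum_{i<k}L_i\ge k+1$,
$$\widehat\rho_k-\rho=\frac{\sum_{i<k}(\widetilde R_i-\rho L_i)-\rho}{B_k},\qquad \widehat\lambda_k-\lambda=\frac{\sum_{i<k}(1-\lambda L_i)+1-\lambda}{B_k}.$$
The summands are independent and centred, with finite variance. As in Saha et al. (2026), the error $\epsilon_k=\|\widehat\rho_k-\rho\|+\|\widehat\lambda_k-\lambda\|$ therefore satisfies $\|\epsilon_k\|_2=O((k+1)^{-1/2})$.

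Replacing $(\rho,\lambda)$ by the estimates changes $H_\pi v$ by at most $\epsilon_k(1+2\,\mathrm{sp}(v))$. Both operators are nonexpansive, and each increases the span by at most $1/2$. Replacing the operators one at a time shows that (3) holds with
$$\|\xi_k-\omega_k\|=O\big(\epsilon_k(1+\mathrm{sp}(Q_k))\big).$$

By (14), $\mathrm{sp}(Q_k)=O(\log(k+2))$. Use Doob's inequality for $\omega_k$ and Minkowski's inequality for the remainder. Then
$$\|\nu_j\|_2=O\big(\sqrt{\alpha_{\tau_j}}\,\log(\tau_j+2)\big).$$
Unroll Proposition C.1 as in Section D.1. ∎

### D.3 Proof of Theorem 5.3

**(a)** By (14), both $\Phi_i$ and $\|\xi_i\|$ are $O(\log(i+2))$. The number of blocks starting in $[\sqrt k,k]$ is of order $\log k$.

In each of these blocks, the squared bounds on the martingale increments sum to $O(k^{-1/2}\log^2k)$. By the maximal Azuma–Hoeffding inequality, all these blocks have $\nu_j\le k^{-1/5}$, except with probability smaller than every power of $k$.

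On that event, Proposition C.1 gives, for some $c'>0$,
$$d_k=O\big(\theta^{c'\log k}\log k+k^{-1/5}\big)\longrightarrow0 .$$
This proves the tail bound, and the Borel–Cantelli lemma gives almost sure convergence. The policy $\pi_k$ loses at most $2d_k$ in reward rate. Since there are finitely many policies, it is eventually optimal.

**(b)** Contraction gives $\mathcal Q^*=Q^*+\mathbb R\mathbf 1$. Choose $\varepsilon\in(0,1]$ such that the greedy policy $\pi^*$ of $Q^*$ is the only greedy policy whenever $d(Q)\le\varepsilon$.

Let $W=P_{\pi^*}^J$. For small $v$, we have $H^J(Q^*+v)=Q^*+Wv$. Hence $\mathrm{sp}(Wv)\le\gamma\,\mathrm{sp}(v)$ for all $v$.

Put $v_k=Q_k-Q^*$ and $\chi_k=\mathbb 1\{d_k\le\varepsilon\}$. Then
$$v_{k+1}=\big((1-\alpha_k)I+\alpha_kW\big)v_k+\alpha_k\chi_k\xi_k+\alpha_k(1-\chi_k)\psi_k,$$
where $\|\psi_k\|=O(\log(k+2))$.

The matrix at step $l$ contracts the span by the factor $1-4/(l+h)$. So the product over steps $i+1,\dots,k-1$ has span factor at most $((i+1+h)/(k+h))^4$. By part (a), the initial error and the terms $\psi_i$ together contribute $O(k^{-4})$ to $\|\mathrm{sp}(v_k)\|_2$.

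For the remaining term, half the difference between any two coordinates is a sum of martingale differences. These are bounded by
$$c_i=B\alpha_i\Big(\frac{i+1+h}{k+h}\Big)^4,\qquad B=J+2\,\mathrm{sp}(Q^*)+2 .$$
We have $\sum_{i<k}c_i^2\le4B^2a^2/(k+h)$.

Apply the Azuma–Hoeffding inequality with a union bound over the $n^2$ pairs, and integrate the tail. The mean-square span of this term is at most a universal constant times $B^2a^2\log(2n)/(k+h)$. Substituting $a=4/(1-\gamma)$ proves the claim. ∎

## E FAILURE UNDER RESONANCE

We prove Theorem 5.1(b). Let $P_\pi$ have a recurrent class $R$ of period $\ell$, with $q'=\gcd(\ell,q)>1$.

**The reward.** Set $Q^*(a)=-1/4$ if $a\in A(y)\setminus\{\pi(y)\}$ for some $y$, and $Q^*(a)=0$ otherwise. Nontrivial menus are disjoint, so $\pi$ is greedy for $Q^*$ with margin $1/4$. Let
$$r=\tfrac12+Q^*-pV_{Q^*}.$$
Its entries lie in $[1/4,3/4]$, and $Q^*$ solves the optimality equation. Normalise as in Appendix C.

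**The initial table.** Let $R_0$ be the union of the cyclic classes of $R$ whose index is divisible by $q'$. Both $R_0$ and $R\setminus R_0$ are closed under $P_\pi^{q'}$. The increasing limit
$$\phi=\lim_{j\to\infty}P_\pi^{jq'}\mathbb 1_{R_0}$$
has entries in $[0,1]$. It equals $1$ on $R_0$ and $0$ on $R\setminus R_0$. Every possible horizon is a multiple of $q'$, so $W_\pi\phi=\phi$.

Take $Q_0=Q^*+\phi/8$. Then $b(Q_0)=-1/8$ on $R_0$, so $d(Q_0)\ge1/16$.

**Stability.** Let $v_k=Q_k-Q_0$, and let $\tau$ be the first $k$ with $\|v_k\|>1/32$. For $k<\tau$, the policy $\pi$ is strictly greedy and $d(Q_k)\ge1/32$. Moreover,
$$v_{k+1}=\big((1-\alpha_k)I+\alpha_kW_\pi\big)v_k+\alpha_k\xi_k,$$
where the $\xi_k$ are uniformly bounded martingale differences.

The powers of $W_\pi$ are bounded, so its eigenvalues of modulus one are semisimple. Rescaling a Jordan basis gives an inner-product norm $|\cdot|$ in which $W_\pi$ is nonexpansive. Expanding the square shows that
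$$\mathbb E|v_{k\wedge\tau}|^2\le C'\sum_i\alpha_i^2\qquad\text{for all }k .$$
Equivalence of norms and Markov's inequality now give $\mathbb P(\tau<\infty)\le C\sum_i\alpha_i^2$. ∎
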